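# Safe Policy Optimization with Local Features and Unknown Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe exploration with generalized linear models relies on knowing the link function that turns a linear score into a safety value. We remove this requirement. We consider finite MDPs with known deterministic transitions and arbitrary bounded $d$-dimensional features, observed locally. Reward and safety are unknown increasing functions of unknown bounded linear scores. The agent knows only positive upper and lower bounds on their slopes and bounds on their first $k$ derivatives, and it may repeat noisy readings at states it has visited.

With high probability, our algorithm 1) never visits an unsafe state, 2) visits the whole region that can be certified from $\epsilon$-accurate safety values, and 3) returns a policy that is $\epsilon$-optimal per step in that region. It takes

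$$\tilde O\big(d^2\epsilon^{-2}+d^{1/(2k)}\epsilon^{-2-1/k}\big)$$

readings, whatever the number of states. Moves are counted separately. We prove that both terms are necessary in the worst case, up to logarithmic factors. The second term is the price of not knowing the link.

## 1 Introduction

An agent that must never enter an unsafe state has to predict the safety of a state before going there. Classical methods assume that safety varies slowly across the state space [2, 3]. Wachi, Wei and Sui [1] proposed using sensors instead. Their agent sees feature vectors of nearby states, and safety is a generalized linear model (GLM) $g(s)=\mu(\phi_s^\top\theta)$ of those features. This allows safety to change sharply between adjacent states, and what is learned in one place applies everywhere.

Their algorithm, SPO-LF, needs the link $\mu$ exactly. A designer may have good reason to believe that safety increases with some combination of sensor outputs, and still not know the shape of the increase. The link determines where the threshold is crossed, so a wrong link can certify an unsafe state. The analysis in [1] also requires the smallest eigenvalue of the design matrix to be at least of order $d^2$ and to grow linearly with time. A safe agent cannot always arrange this.

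It is not clear that features still help when both assumptions are dropped. The model becomes nonparametric, and the agent can only sample the features that its safe region happens to contain. On such a set, a change in $\theta$ can be hidden by a change in $\mu$, so neither need be identifiable. We show that safe exploration nevertheless needs only polynomially many readings, and we determine the optimal number.

### Related Work

**Safe exploration.** The guarantees of SafeOpt, SafeMDP and a recent variant [2, 3, 4] rest on regularity of the safety function, and their sample bounds grow with the number of states. Feature-based methods use a linear model or a known link [1, 5, 6].

General cost classes have been handled through the eluder dimension [7, 8]. This gives no polynomial bound here. Two links can agree on $[-1/2,1/2]$ and differ at $1$, and there are exponentially many unit vectors with pairwise inner products in $[-1/2,1/2]$. The eluder dimension is therefore exponential in $d$.

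**Single-index models.** A GLM with an unknown link is called a single-index model. Guarantees for mean squared error are known under random sampling [9, 10] and active sampling [11], but they do not certify individual states. Uniform recovery is possible when the learner can query any point of a cube [12]. The single-index bandit algorithms of [13] use distributional assumptions on the features. We are not aware of an earlier polynomial bound for uniform prediction on arbitrary feature sets that is independent of the size of the set.

**Ideas that we use.** Observations with nearly equal responses have a feature difference nearly orthogonal to $\theta$. This is the basis of the estimator of Ahn, Ichimura, Powell and Ruud [14]. Removing a smooth nuisance function by differencing is classical [15], and pigeonhole arguments on sorted scores appear in learning with comparisons [16]. Our prediction protocol is a variant of KWIK learning [17] in which earlier inputs can be measured again. We also use the standard determinant potential [18]. Our lower bound uses nearly orthogonal features, as do lower bounds for misspecified linear models [19].

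### Our Contributions

We give an online learner that predicts a monotone single-index function, with slope bounded above and below, to accuracy $\epsilon$ on any sequence of features (Theorem 1). It may re-read earlier inputs. Its total number of readings does not depend on the length of the sequence, and it estimates neither $\theta$ nor $\mu$.

We use this learner to build SPO-UL (safe policy optimization with unknown links). SPO-UL is safe, and it is complete and near-optimal with respect to the certifiable region, with no assumption on feature diversity (Theorem 2).

We prove matching worst-case lower bounds up to logarithmic factors (Theorem 3). They hold for policy optimization when $d\ge2$, and for safe exploration alone when $d\gtrsim\log(1/\epsilon)$. For twice differentiable links, as assumed in [1], the optimal number of readings is

$$\tilde\Theta\big(d^2\epsilon^{-2}+d^{1/4}\epsilon^{-5/2}\big).$$

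The first term is needed even for a known linear link. Thus, in the worst case, an unknown link costs only logarithmic factors when $\epsilon\ge d^{-7/2}$.

## 2 Problem Formulation

We use the tuple $\langle\mathcal S,\mathcal A,f,H,r,g,\phi,\psi\rangle$ of [1]. The state and action sets are finite, and the transition function $f$ is deterministic and known. The reward $r$ and safety $g$ map $\mathcal S$ to $[0,1]$ and are unknown. A state is *safe* if $g(s)\ge h$, where $h\in(0,1]$ is known. Each state has a feature $\phi_s\in\mathbb R^d$ with $\|\phi_s\|\le1$.

**Far-sighted and near-sighted observations.** At state $s$, the agent sees the features of all states in a set $\psi(s)\ni s$. It may also take any number of *readings* of $r(s)$ or $g(s)$.

**Assumption 1.** Each reading is the true value plus noise that is centered and $1$-sub-Gaussian given the past.

**Unknown links.** We describe a link through its inverse $\nu=\mu^{-1}$. Fix an integer $k\ge1$ and constants $L,M\ge1$. Let $\mathcal F_k$ be the class of functions

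$$F(x)=\nu^{-1}(\theta^\top x),\qquad \|x\|\le1,$$

where $\|\theta\|\le1$ and $\nu:[0,1]\to\mathbb R$ satisfies

$$\nu(0)\le-1,\qquad \nu(1)\ge1,\qquad \nu'\ge1/L,\qquad |\nu^{(j)}|\le M\quad(1\le j\le k).$$

Here $\nu^{(k-1)}$ is absolutely continuous, and the derivative bounds hold almost everywhere. Since $\nu$ has a zero, we also have $|\nu|\le M$. We write $F(s)$ for $F(\phi_s)$.

**Assumption 2.** Both $r$ and $g$ belong to $\mathcal F_k$, each with its own unknown pair $(\theta,\nu)$. The constants $k,L,M$ are known.

Given a bound on $\|\theta\|$, the links in [1] satisfy this assumption with $k=2$: rescale the score to $[-1,1]$, invert the link, and extend the inverse linearly to $[0,1]$.

**Prior knowledge on safety.** The agent needs a safe place to start.

**Assumption 3.** The initial state $s_0$ lies in a known set $S_0$ of safe states, and $S_0$ is strongly connected through its own states.

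**Goal.** A policy is identified with its path $s_0,\dots,s_H$. Its value is $\sum_{t=0}^H\gamma^tr(s_t)$, where $\gamma\in(0,1]$, and we put $\Gamma=\sum_{t=0}^H\gamma^t$. The agent explores and then outputs a policy. Every state visited during exploration must be safe. Our measure of cost is the number of readings.

The notation $\tilde O$ hides constants and powers of $\log(d/(\epsilon\delta))$ that depend only on $k,L,M$. We write

$$\mathcal R_k(d,\epsilon)=\frac{d^2}{\epsilon^2}+\frac{d^{1/(2k)}}{\epsilon^{2+1/k}}.$$

## 3 Preliminary: Defining the Certifiable Safe Space

A state may be safe even though no amount of safely collected data can show it. We therefore compare the agent with an observer who is told the safety value of every visited state to accuracy $\epsilon$. For a set $X$ of safe states, let $\psi(X)=\bigcup_{s\in X}\psi(s)$ and define

$$\mathcal V_\epsilon(X)=\{\bar g\in\mathcal F_k:\ |\bar g(s)-g(s)|\le\epsilon\ \text{ and }\ \bar g(s)\ge h\ \text{ for all }s\in X\},$$

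$$Y_\epsilon(X)=\{s\in\psi(X):\ \bar g(s)\ge h\ \text{ for all }\bar g\in\mathcal V_\epsilon(X)\}.$$

As in [1, 3], a new state must also be reachable and must allow a return. Let $Z_\epsilon(X)$ consist of $X$ and all states on paths that start in $X$, end in $X$, and stay in $Y_\epsilon(X)$. This operator is monotone in $X$. Its iterates from $S_0$ increase to a set $\bar Z_\epsilon$, which we call the *certifiable safe space*.

The next proposition, proved in Appendix C, compares this space with earlier benchmarks and with what other safe agents can reach.

**Proposition 1.** *Let $X\supseteq S_0$ be a set of safe states, and let $\theta$ be the coefficient vector of $g$.*

*(a) The set $Y_\epsilon(X)$ contains every $s\in\psi(X)$ such that $g(s')-\epsilon-L\|\phi_s-\phi_{s'}\|\ge h$ for some $s'\in X$.*

*(b) Let $\zeta,\lambda\in(0,1]$. Suppose $S_0$ contains states $s_-,s_+$ with $g(s_-)\le h+\epsilon$ and $g(s_+)\ge g(s_-)+\zeta$. Suppose it also contains $n$ pairs of states whose safety values differ by at most $\epsilon$ and whose feature differences $\Delta_i$ satisfy*
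$$\frac1n\sum_i(\Delta_i^\top y)^2\ge\lambda\|y\|^2\qquad\text{for all }y\perp\theta.$$
*Then $Y_\epsilon(X)$ contains every $s\in\psi(X)$ with $g(s)\ge h+\epsilon'$, where $\epsilon'=50L^3M\epsilon/(\zeta^2\sqrt\lambda)$.*

*(c) Suppose every transition can be reversed in one step, $\psi(s)$ contains the successors of $s$, and the noise is independent $N(0,1)$. Consider an agent that takes at most $T$ readings. Suppose its probability of a violation is at most $\delta$ for every safety function in $\mathcal F_k$ that is at least $h$ on $S_0$. Then, for $\epsilon=T^{-1/2}$, it leaves $\bar Z_\epsilon$ with probability at most $|\mathcal S|\sqrt{e\delta}$.*

Part (a) is the Lipschitz expansion rule of [2, 3], applied to features. Under the diversity condition of part (b), every visible state with margin $\epsilon'$ is accepted, as in the true safe space of [1]. Part (c) shows that, in reversible environments, a sufficiently safe agent is confined to a set of the form $\bar Z_\epsilon$. The algorithm needs none of the extra conditions in (b) and (c).

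## 4 SPO-UL Algorithm

SPO-UL is built on a learner that receives feature vectors one at a time and must return the value of an unknown $F\in\mathcal F_k$ at each of them. The learner may take readings at the current query and at earlier ones. We describe the learner first. Its lemmas are proved in Appendix B.

For accuracy $\epsilon$, set $K=2^{k+2}$ and $C_1=8KLM$. Let $p$ be the smallest positive integer with

$$2^p>\big(1+4C_1^2dp^4/\epsilon^2\big)^k. \tag{1}$$

Then $p=O(\log(d/\epsilon))$. The other parameters are as follows.

| Parameter | Value | Role |
|---|---|---|
| $A$ | $\sqrt p$ | bound on interpolation weights |
| $m$ | $dp$ | bound on the number of ties |
| $\rho$ | $\epsilon/(C_1A)$ | coarse accuracy |
| $\eta$ | $\rho/\sqrt m$ | fine accuracy |
| $w$, $J$ | $\eta^{1/k}$, $\lceil1/w\rceil$ | width and number of value cells |
| $q$ | $\min\{1,m/J\}$ | probability of a probe |
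| $Q$ | $200p/\eta^2$ | budget of a probe |

Readings are taken through a routine $\mathrm{Read}(x,\tau)$, where $\tau\le1$. On its $j$-th call, the routine averages $\lceil2\tau^{-2}\log(8j^2/\delta)\rceil$ new readings at $x$ and clips the result to $[0,1]$. We call $\tau^{-2}$ the *cost* of the call.

Let $\mathcal E$ be the event that every call returns a value within its $\tau$ of $F(x)$. By Assumption 1,
$$\Pr(\mathcal E^c)\le\sum_j\delta/(4j^2)\le\delta/2.$$

### 4.1 Interpolation without the Link

For values $u=(u_i)$ and $v$ in $[0,1]$ and real weights $\alpha=(\alpha_i)$, define

$$E(\alpha;u,v)=\Big|\sum_i\alpha_i-1\Big|+\sum_{j=1}^{k-1}\Big|\sum_i\alpha_i(u_i-v)^j\Big|+\sum_i|\alpha_i|\,|u_i-v|^k .$$

This function is convex in $\alpha$ and does not involve the link.

**Lemma 1.**

*(i) Every admissible $\nu$ satisfies $|\sum_i\alpha_i\nu(u_i)-\nu(v)|\le M\,E(\alpha;u,v)$.*

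*(ii) If $\|\alpha\|_1\le A$, then moving $v$ and each $u_i$ by at most $\tau$ within $[0,1]$ changes $E$ by at most $KA\tau$.*

*(iii) Let $u_1,\dots,u_p\in[0,1]$ lie in an interval of length $w$. Then there are an index $t$ and weights $\alpha$ supported on $\{i<t\}$ with $\|\alpha\|_1\le A$ and $E(\alpha;u,u_t)\le KA\eta$.*

If $u_i=F(x_i)$ and $v=F(x)$, part (i) gives

$$\Big|\theta^\top\Big(x-\sum_i\alpha_ix_i\Big)\Big|\le M\,E(\alpha;u,v). \tag{2}$$

An interpolation relation among values therefore gives a vector that is nearly orthogonal to $\theta$, whatever the link. We call such a vector a *tie*. The simplest tie is the difference of two features with almost the same value.

### 4.2 Prediction from Ties

The learner stores *anchors* $x_1,x_2,\dots$ with coarse estimates $\hat u_i$ of their true values $u_i=F(x_i)$. It also stores a matrix $W$, initially $\eta^2I$, which accumulates ties.

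> **Query$(x)$**
>
> 1. Search for $v\in[0,1]\cap\rho\mathbb Z$ and weights $\alpha$ on the anchors such that
> $$\|\alpha\|_1\le A,\qquad E(\alpha;\hat u,v)\le4KA\rho,\qquad \Big\|x-\sum_i\alpha_ix_i\Big\|_{W^{-1}}\le1.$$
> If they exist, return $v$.
> 2. Otherwise, make $x$ the next anchor $x_n$ and set $\hat u_n=\mathrm{Read}(x_n,\rho)$.
> 3. With probability $q$, using a fresh coin, run Probe$(n)$. Return $\hat u_n$.

> **Probe$(n)$**
>
> 1. Set $\tilde u_n=\mathrm{Read}(x_n,\eta)$.
> 2. Scan the anchors $i=n-1,n-2,\dots,1$. Stop just before any call that would bring the total cost of the scan above $Q$.
>    - For $\tau=1,\frac12,\frac14,\dots$ with $\tau\ge w$, discard $i$ from this scan as soon as $|\mathrm{Read}(x_i,\tau)-\tilde u_n|>3\tau$.
>    - If $i$ passes all these tests, set $\tilde u_i=\mathrm{Read}(x_i,\eta)$ and keep $i$.
> 3. Search for weights $\alpha$ on the kept anchors with $\|\alpha\|_1\le A$ and $E(\alpha;\tilde u,\tilde u_n)\le2KA\eta$. If they exist, put $z=x_n-\sum_i\alpha_ix_i$ and replace $W$ by $W+zz^\top$.

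**Lemma 2.** *On $\mathcal E$, fewer than $m$ ties are ever added, and every answer is within $\epsilon$ of the true value.*

**Why probes are rare and scan backward.** A fine estimate costs $m$ times as much as a coarse one, so making one at every anchor would lose a factor of $d$. The learner can afford about $m$ probes in total, each at the cost of about $p$ fine estimates. The next lemma shows that such a probe often succeeds, in whatever order the queries arrive.

**Lemma 3.** *Anchors can be labeled "useful", with the label of $x_n$ depending only on $u_1,\dots,u_n$, so that the following hold.*

*(i) On $\mathcal E$, probing a useful anchor adds a tie.*

*(ii) For every $N$, at least $N/(2p)-J$ of the first $N$ anchors are useful.*

### 4.3 Safe Expansion and Policy Optimization

SPO-UL runs one learner for $g$ and one for $r$, each with accuracy $\epsilon/2$ and failure probability $\delta/2$. We write $\hat g(s)$ and $\hat r(s)$ for their answers. When a learner requests a reading, the agent travels to the relevant state through the set $X$ of visited states.

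> **SPO-UL**
>
> 1. Visit all of $S_0$, set $X=S_0$, and query the safety learner on its features.
> 2. Let $\hat{\mathcal V}$ be the set of $\bar g\in\mathcal F_k$ with $|\bar g-\hat g|\le\epsilon/2$ and $\bar g\ge h$ on $X$. Let
> $$\hat Y=\{s\in\psi(X):\bar g(s)\ge h\text{ for all }\bar g\in\hat{\mathcal V}\}.$$
> 3. If some path in $\hat Y$ starts and ends in $X$ and contains a new state, walk a shortest such path. Add its new states to $X$, query the safety learner on them, and return to step 2.
> 4. Query the reward learner on all of $X$. Output the best policy for $\hat r$ whose path stays in $X$.

**Computation.** Each query solves $\tilde O(1/\epsilon)$ second-order cone feasibility problems. The test in step 2 is also convex. It asks whether $\bar\theta^\top\phi_s-\bar\nu(h)\ge0$ for all admissible $(\bar\theta,\bar\nu)$ that satisfy linear constraints of the form $\bar\nu(a_{s'})\le\bar\theta^\top\phi_{s'}\le\bar\nu(b_{s'})$ for $s'\in X$.

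For $k=1$, only finitely many values of $\bar\nu$ matter, and this is a finite second-order cone program. For $k\ge2$ it is infinite-dimensional, and we make no claim about its running time.

## 5 Theoretical Analysis

Throughout, $\epsilon,\delta\in(0,1/2]$. The proofs are in Appendix D. The first theorem concerns the learner alone.

**Theorem 1.** *Let $F\in\mathcal F_k$, and let the readings satisfy Assumption 1. Consider any finite or infinite sequence of queries in the unit ball, each of which may depend on the whole past. With probability at least $1-\delta$, every answer is within $\epsilon$ of the true value, and the total number of readings is $\tilde O(\mathcal R_k(d,\epsilon))$.*

In outline, Lemma 2 allows fewer than $m$ ties, so only about $m/q$ useful anchors can occur. Lemma 3 then limits the number of anchors to $\tilde O(d+J)$ and the number of probes to $\tilde O(d)$. An anchor costs $\tilde O(\epsilon^{-2})$ and a probe costs $\tilde O(d\epsilon^{-2})$.

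**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, SPO-UL stops after $\tilde O(\mathcal R_k(d,\epsilon))$ readings and has the following properties.*

1. *Safety: every visited state satisfies $g(s)\ge h$.*
2. *Completeness: every state of $\bar Z_\epsilon$ is visited.*
3. *Near-optimality: the output policy is safe, and its value is at most $\epsilon\Gamma$ below that of any policy whose path stays in $\bar Z_\epsilon$.*

On the same event, the agent makes $\tilde O(n^2+nd(d+J))$ moves, where $n$ is the number of states it visits. We have not optimized this bound.

**Theorem 3.** *Fix $k\ge1$, $L\ge1$ and $M\ge5$, and let the noise be independent $N(0,1)$. There are constants $c,C>0$, depending only on $k,L,M$, for which the following holds whenever $\epsilon\le c$. Suppose that on every instance satisfying Assumptions 2 and 3, with probability at least $0.9$, an agent takes at most $T$ readings and achieves a fixed one of these two goals:*

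*(a) near-optimality, where $d\ge2$;*

*(b) safety and completeness, where $d\ge C\log(1/\epsilon)$.*

*Then*
$$T\ \ge\ c\left[\frac{d^2}{\epsilon^2}+\frac{1}{\epsilon^{2+1/k}}\max\Big\{1,\frac{d}{\log(d/\epsilon)}\Big\}^{1/(2k)}\right].$$
*This holds even if all features are known in advance and every transition is reversible.*

The first term uses a known linear link and exponentially many states. For the second, we perturb $\theta$ so that one score moves by about $\epsilon$, while all others move by about $\epsilon/\sqrt d$. A change of link cancels the small movements exactly if the values are about $(\epsilon/\sqrt d)^{1/k}$ apart. The agent must then examine about $(\sqrt d/\epsilon)^{1/k}$ states one by one.

**Comparison with a known link.** If $\nu$ is known, $\tilde O(d^2/\epsilon^2)$ readings suffice, by a standard argument. Take $W=\eta^2I+\sum_ix_ix_i^\top$, make $x$ an anchor when $\|x\|_{W^{-1}}>1$, and read each anchor to accuracy $\eta$. By Lemma 4 in Appendix A, there are fewer than $m$ anchors, and they determine every other score to within $(M\sqrt m+1)\eta$. The second term of $\mathcal R_k$ is therefore due entirely to the unknown link.

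## 6 Conclusion

Feature-based safe exploration needs neither a known link nor diverse features, provided the goal is the region that can be certified. For monotone links with known slope and smoothness bounds, the worst-case number of readings is $\tilde\Theta(\mathcal R_k(d,\epsilon))$.

The results are theoretical and have several limits. Transitions are known and deterministic, earlier states must be available for further readings, and links with flat parts or jumps are excluded. The optimal dependence on $L$ and $M$, the optimal number of moves, and the best rate for a given number of states remain open.

# Appendices

## A. Preliminary Lemma

**Lemma 4.** *Let $z_1,z_2,\ldots\in\mathbb R^D$ have norm at most $R$, and let $U_n=\eta^2I+\sum_{i\le n}z_iz_i^\top$.*

*(i) If $\|z_i\|_{U_{i-1}^{-1}}>1$ for all $i\le n$, then $2^n\le(1+nR^2/(D\eta^2))^D$.*

*(ii) If $\|z\|_{U_n^{-1}}\le1$, then $z=\sum_{i\le n}\alpha_iz_i+e$ with $\|\alpha\|_2\le1$ and $\|e\|\le\eta$.*

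*Proof.* For (i), we have $\det U_i=(1+\|z_i\|^2_{U_{i-1}^{-1}})\det U_{i-1}$, so $\det U_n\ge2^n\eta^{2D}$. The AM–GM inequality gives $\det U_n\le(\eta^2+nR^2/D)^D$.

For (ii), put $y=U_n^{-1}z$, $\alpha_i=z_i^\top y$ and $e=\eta^2y$. Then $z=\sum_i\alpha_iz_i+e$ and $\|\alpha\|_2^2+\|e\|^2/\eta^2=y^\top U_ny\le1$. ∎

Since $\eta=\epsilon/(C_1p\sqrt d)$, condition (1) is equivalent to

$$2^p>(1+4p^2/\eta^2)^k. \tag{3}$$

## B. Lemmas on the Learner

### B.1. Proof of Lemma 1

(i) Expand $\nu(u_i)$ around $v$ to order $k-1$. Every coefficient is at most $M$ in absolute value, and the remainder is at most $M|u_i-v|^k$. Multiply by $\alpha_i$ and sum over $i$.

(ii) Each difference $u_i-v$ stays in $[-1,1]$ and moves by at most $2\tau$. Its $j$-th power, and that of its absolute value, therefore moves by at most $2j\tau$. The total change in $E$ is at most $k(k+1)A\tau\le KA\tau$.

(iii) Let $z_i=(1,u_i,\dots,u_i^{k-1})$, so that $\|z_i\|^2\le k$. By Lemma 4(i) and (3), some $t\le p$ has $\|z_t\|_{U_{t-1}^{-1}}\le1$. Lemma 4(ii) gives $z_t=\sum_{i<t}\alpha_iz_i+e$ with $\|\alpha\|_1\le\sqrt p=A$ and $\|e\|\le\eta$.

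For $0\le j<k$, the coefficient vector of the polynomial $P_j(u)=(u-u_t)^j$ has norm at most $2^j$. Hence
$$\Big|\sum_i\alpha_iP_j(u_i)-P_j(u_t)\Big|\le2^j\eta.$$
These quantities are the first $k$ terms of $E(\alpha;u,u_t)$. The last term is at most $Aw^k=A\eta$. Thus $E\le(2^k+A)\eta\le KA\eta$. ∎

### B.2. Proof of Lemma 2

Work on $\mathcal E$. Suppose Probe$(n)$ adds $z=x_n-\sum_i\alpha_ix_i$. By Lemma 1(ii), the true values satisfy $E(\alpha;u,u_n)\le3KA\eta$. By (2),

$$|\theta^\top z|\le3KMA\eta. \tag{4}$$

Let $v\in[0,1]\cap\rho\mathbb Z$ be within $\rho$ of $u_n$. Applying Lemma 1(ii) again gives
$$E(\alpha;\hat u,v)\le3KA\eta+KA\rho\le4KA\rho.$$
So $(v,\alpha)$ met the first two conditions in step 1 of Query$(x_n)$. That step failed, and $W$ has not changed since. Hence $\|z\|_{W^{-1}}>1$ just before the update.

We also have $\|z\|\le1+A\le2\sqrt p$. If $m=dp$ ties were added, Lemma 4(i) would give $2^p\le1+4p^2/\eta^2$, contradicting (3). So there are fewer than $m$ ties. By (4), at all times,

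$$\|\theta\|_W^2\le\eta^2+(m-1)(3KMA\eta)^2\le(3KMA\rho)^2. \tag{5}$$

An answer given in step 3 of Query has error at most $\rho\le\epsilon$. For an answer $v$ given in step 1, Lemma 1(ii) gives $E(\alpha;u,v)\le5KA\rho$. By the Cauchy–Schwarz inequality, (5) and Lemma 1(i),

$$|\nu(F(x))-\nu(v)|\le\Big|\theta^\top\Big(x-\sum_i\alpha_ix_i\Big)\Big|+\Big|\sum_i\alpha_i\nu(u_i)-\nu(v)\Big|\le8KMA\rho.$$

Since $\nu'\ge1/L$, we obtain $|F(x)-v|\le8KLMA\rho=\epsilon$. ∎

### B.3. Proof of Lemma 3

Divide $[0,1]$ into $J$ consecutive cells of length $w$, the last possibly shorter. Let $b_i$ be the index of the cell containing $u_i$. The cells are used only in this proof.

**Cost of scanning one anchor.** Work on $\mathcal E$, consider anchor $i$ during Probe$(n)$, and put $G=|u_i-u_n|$. Every test has $\eta\le w\le\tau$.

- If $G\le w$, the tested difference is at most $\tau+w+\eta\le3\tau$. So $i$ is not discarded.
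- If $i$ passes the test at accuracy $\tau$, then $G\le5\tau$. For $G\ge10w$, the first dyadic $\tau<G/5$ satisfies $\tau\ge G/10\ge w$, and $i$ is discarded by that test at the latest. The cost is then at most $\frac43\cdot100/G^2\le134/G^2$.
- In all cases, the cost is at most $\frac43w^{-2}+\eta^{-2}\le3\eta^{-2}$.

The cost of scanning $i$ is therefore at most $c(b_i-b_n)$, where

$$c(j)=\begin{cases}3\eta^{-2},&|j|\le10,\\[2pt] 134\,\big((|j|-1)w\big)^{-2},&|j|\ge11.\end{cases}$$

Using $\sum_{l\ge10}l^{-2}\le1/9$, we get

$$\sum_{j\in\mathbb Z}c(j)\le63\eta^{-2}+\tfrac{268}{9}w^{-2}\le100\eta^{-2}. \tag{6}$$

**Definition of the labels.** Call $x_n$ *useful* if there are an index $n'\le n$ and weights $\alpha$ supported on $\{i:n'\le i<n,\ b_i=b_n\}$ such that

$$\|\alpha\|_1\le A,\qquad E(\alpha;u,u_n)\le KA\eta,\qquad \sum_{i=n'}^{n-1}c(b_i-b_n)\le Q.$$

This depends only on $u_1,\dots,u_n$.

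**Proof of (i).** By the third condition, the scan finishes all anchors down to $n'$ within its budget. It keeps those in the cell of $u_n$. By Lemma 1(ii), $E(\alpha;\tilde u,\tilde u_n)\le2KA\eta$. The search in step 3 of Probe therefore succeeds.

**Proof of (ii).** In each cell, split the anchors with index at most $N$ into consecutive blocks of size $p$, in order of arrival, and ignore the remainder. There are at least $N/p-J$ blocks.

The *span* of a block is the interval of indices from its first member to its last. The *weight* of a block in cell $b$ is the sum of $c(b_i-b)$ over all indices $i$ in its span, whichever cell $u_i$ lies in.

Blocks from the same cell have disjoint spans. Each index $i$ therefore contributes to at most one block per cell, and by (6) its total contribution is at most $100\eta^{-2}$. The weights sum to at most $100N\eta^{-2}$. Consequently, at most $N/(2p)$ blocks have weight greater than $Q=200p\eta^{-2}$.

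At least $N/(2p)-J$ blocks remain. Apply Lemma 1(iii) to one of them, and take $n'$ to be its first index. This shows that the block contains a useful anchor. Different blocks give different anchors. ∎

## C. Proof of Proposition 1

(a) Every $\bar g\in\mathcal F_k$ is $L$-Lipschitz in the feature. For $\bar g\in\mathcal V_\epsilon(X)$, this gives $\bar g(s)\ge g(s')-\epsilon-L\|\phi_s-\phi_{s'}\|$.

(b) We may assume $\epsilon'\le1$, since otherwise there is nothing to prove. Then $\epsilon\le\zeta/50$, and also $\epsilon\le\epsilon'/50$. Put $a=\phi_{s_+}-\phi_{s_-}$. We have $\zeta/L\le\theta^\top a\le2$ and $\|\theta\|\ge\zeta/(2L)$.

Take $\bar g\in\mathcal V_\epsilon(X)$ and write its coefficient vector as $\bar\theta=\kappa\theta+y$ with $y\perp\theta$. Then $|\kappa|\le2L/\zeta$. Since $|\theta^\top\Delta_i|\le M\epsilon$ and $|\bar\theta^\top\Delta_i|\le3M\epsilon$, we get $|y^\top\Delta_i|\le5LM\epsilon/\zeta$. The diversity condition gives

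$$2\|y\|\le\frac{10LM\epsilon}{\zeta\sqrt\lambda}=\frac{\zeta\epsilon'}{5L^2}.$$

Next, $\bar\theta^\top a\ge(\zeta-2\epsilon)/L$, so
$$\kappa\,\theta^\top a\ge\frac{\zeta-2\epsilon}{L}-2\|y\|\ge\frac{\zeta}{2L}.$$
Hence $\kappa\ge\zeta/(4L)$. If $g(s)\ge h+\epsilon'$, then

$$\bar\theta^\top(\phi_s-\phi_{s_-})\ge\frac{\zeta}{4L}\cdot\frac{\epsilon'-\epsilon}{L}-\frac{\zeta\epsilon'}{5L^2}>0.$$

Therefore $\bar g(s)\ge\bar g(s_-)\ge h$.

(c) Let $s\notin\bar Z_\epsilon$ be a successor of a state in $\bar Z_\epsilon$, and let $B_s$ be the event that $s$ is the first state visited outside $\bar Z_\epsilon$. The state $s$ is visible from $\bar Z_\epsilon$ and has a transition back to it. Since $\bar Z_\epsilon$ is a fixed point of $Z_\epsilon$, some $\bar g\in\mathcal V_\epsilon(\bar Z_\epsilon)$ has $\bar g(s)<h$. Under $\bar g$, the event $B_s$ has probability at most $\delta$.

Let $R$ be the likelihood ratio of $g$ to $\bar g$ for the history up to the first exit. This history contains at most $T$ readings, and their means differ by at most $\epsilon$. Hence $\mathbb E_{\bar g}R^2\le e^{T\epsilon^2}=e$. By the Cauchy–Schwarz inequality, $\Pr_g(B_s)\le\sqrt{e\delta}$. Summing over $s$ completes the proof. ∎

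## D. Main Theorems

### D.1. Proof of Theorem 1

Put
$$\Lambda=\log(4/\delta),\qquad U=\lceil8(m+\Lambda)/q\rceil,\qquad \bar N=2p(U+J).$$

Whether an anchor is useful is determined before its coin is tossed. The coins of the first $U$ useful anchors are therefore independent Bernoulli$(q)$ variables, where we append independent coins if fewer useful anchors occur. By the Chernoff bound, at least $m$ of them call for a probe, except with probability $e^{-qU/8}\le\delta/4$. Likewise, at most $2q\bar N$ of the first $\bar N$ coins call for a probe, except with probability $e^{-q\bar N/3}\le\delta/4$.

With probability at least $1-\delta$, these two events and $\mathcal E$ all hold. Lemma 2 then gives the accuracy claim. If $\bar N$ anchors were created, at least $U$ would be useful by Lemma 3(ii). Lemma 3(i) would then give $m$ ties, contradicting Lemma 2. So there are fewer than $\bar N$ anchors and at most $2q\bar N$ probes.

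Since $1/q\le1+J/m$ and $qJ\le m$, we have $\bar N=\tilde O(d+J)$ and $q\bar N=\tilde O(d)$. The total cost is at most

$$\mathcal C=\bar N\rho^{-2}+2q\bar N\,(Q+\eta^{-2})=\tilde O\Big(\frac{d+J}{\epsilon^2}+\frac{d^2}{\epsilon^2}\Big).$$

As $J=\tilde O((\sqrt d/\epsilon)^{1/k})$, this is $\tilde O(\mathcal R_k(d,\epsilon))$. Each call costs at least $1$, so there are at most $\mathcal C$ calls. The number of readings is therefore at most $\mathcal C\,(1+2\log(8\mathcal C^2/\delta))$. ∎

### D.2. Proof of Theorem 2

The set $X$ starts strongly connected and grows by paths that begin and end in it. It therefore stays strongly connected, and every requested reading can be taken without leaving $X$. Each expansion adds a state, so the algorithm stops.

With probability at least $1-\delta$, the events in the proof of Theorem 1 hold for both learners. We work on this event, which gives the bound on readings.

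**Safety.** Suppose all states of $X$ are safe, as they are initially. Then $g\in\hat{\mathcal V}$, so all states of $\hat Y$ are safe. The next set $X$ is contained in $\hat Y$, and the claim follows by induction.

**Completeness.** The triangle inequality gives $\hat{\mathcal V}\subseteq\mathcal V_\epsilon(X)$, and hence $Y_\epsilon(X)\subseteq\hat Y$. When expansion stops, we therefore have $Z_\epsilon(X)=X$. Since $S_0\subseteq X$ and $Z_\epsilon$ is monotone, $\bar Z_\epsilon\subseteq X$.

**Near-optimality.** The estimated value of every path in $X$ is within $\epsilon\Gamma/2$ of its true value. The output maximizes the estimated value over these paths, which include all paths in $\bar Z_\epsilon$.

**Moves.** Visiting $S_0$ and making the expansions takes $O(n^2)$ moves. Each new anchor and each anchor scanned in a probe requires one trip of at most $n$ moves. There are $\tilde O(d(d+J))$ such trips. ∎

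### D.3. Proof of Theorem 3

We may stop the agent when it requests more than $T$ readings. Let $D=d-1$, and write features as $(z,y)\in\mathbb R\times\mathbb R^D$. All coefficient vectors have the form $\theta=(1/2,\vartheta)$ with $\|\vartheta\|\le1/2$. For the inverse link $\nu_0(v)=4v-2$,

$$F(z,y)=\frac12+\frac z8+\frac{\vartheta^\top y}{4}.$$

Each environment is a tree with reversible edges and a stay action, and all features are visible. Its root $s_0$ has feature $(-1/2,0)$ and value $7/16$ in every model below. Let $\Delta=C_2\epsilon$, where $C_2\ge192$ is a sufficiently large constant. Take $c$ small enough that $\Delta\le1/8$.

- For goal (a), the unknown function $F$ is the reward. Safety is constant, $S_0=\mathcal S$, $H=2$ and $\gamma=1$. The permitted loss is $3\epsilon$.
- For goal (b), $F$ is the safety function, the reward is constant, and $h=7/16$. Some children of the root are called *targets*, and $S_0$ consists of all other states.

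It suffices to prove the two terms separately.

#### The first term

For each $x\in\{\pm1\}^D$, give the root a child $a_x$ with feature $(0,x/(2\sqrt D))$. Use the link $\nu_0$ and set $\vartheta=\Delta\xi/\sqrt D$, with $\xi$ uniform on $\{\pm1\}^D$. Then

$$F(a_x)=\frac12+\frac{\Delta\,x^\top\xi}{8D}.$$

We show that success yields an estimate $\hat\xi$ within Hamming distance $D/16$ of $\xi$.

*Goal (a).* The optimal policy moves to $a_\xi$ and stays there. Staying at the root on the first step loses at least $1/16>3\epsilon$. Moving to $a_x$, where $x$ is at Hamming distance $j$ from $\xi$, loses at least $\Delta j/(4D)$. So the first step of a successful policy has $j\le12D\epsilon/\Delta\le D/16$.

*Goal (b).* Add targets $t_x$ with features $(-1/2,x/(2\sqrt D))$. The target $t_x$ is safe exactly when $x^\top\xi\ge0$.

If $x^\top\xi\ge D/16$, then $F(a_x)-F(a_{-x})\ge\Delta/64>2\epsilon$. Every $\bar g\in\mathcal V_\epsilon(S_0)$ then has $\bar\theta^\top(0,x)>0$, and hence $\bar g(t_x)\ge\bar g(s_0)\ge h$. On success, the set $I$ of indices of visited targets therefore satisfies

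$$\{x:x^\top\xi\ge D/16\}\subseteq I\subseteq\{x:x^\top\xi\ge0\}.$$

Let $\hat\xi$ be any sign vector for which these inclusions hold. Suppose its distance $j$ from $\xi$ exceeds $D/16$, which is at least $2$ when $C$ is large. Choose $x$ equal to $\xi$ on the $j$ differing coordinates and on half of the others, rounded up. Then $x^\top\xi\ge j$ and $x^\top\hat\xi\le1-j<0$, a contradiction.

*Conclusion.* For either goal, the expected Hamming error is at most $D/16+D/10<D/4$. Flipping one coordinate of $\xi$ changes every mean by at most $\Delta/(4D)$. By the chain rule for relative entropy and Pinsker's inequality, it changes the law of the history by at most $\sqrt T\Delta/(8D)$ in total variation.

If $T\le16D^2/\Delta^2$, this distance is at most $1/2$. Each coordinate is then estimated wrongly with probability at least $1/4$, a contradiction. Hence $T>16D^2/\Delta^2$.

#### The second term

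Fix a smooth function $B$ supported in $(-1/2,1/2)$ with $B(0)=1$, and let $C_B=\max_{1\le j\le k}\|B^{(j)}\|_\infty\ge1$. Put

$$\beta=\min\Big\{1,\sqrt{6\log(d/\epsilon)/D}\Big\},\qquad \ell=(C_B\beta\Delta)^{1/k},\qquad N=\Big\lfloor\frac1{16\ell}\Big\rfloor-1.$$

For small $c$, we have $N\ge\max\{k+3,\,1/(32\ell)\}$. Also $N\le1/(\beta\Delta)\le d/\epsilon$.

There are unit vectors $e_1,\dots,e_N\in\mathbb R^D$ with $|e_i^\top e_j|\le\beta$ for $i\ne j$. This is trivial if $\beta=1$. Otherwise, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $N^2e^{-D\beta^2/2}\le\epsilon/d<1$.

Let $v_i=7/16+i\ell$ and $z_i=8v_i-4$, so that $v_N+\ell\le1/2$. Give the root children $a_i$ with features $(z_i,e_i/2)$. Model $0$ uses $\vartheta=0$ and $\nu_0$, so $F_0(a_i)=v_i$. For $1\le j\le N$, model $j$ uses

$$\vartheta=2\Delta e_j,\qquad \nu_j(v)=\nu_0(v)+\Delta\sum_{i\ne j}(e_i^\top e_j)\,B\Big(\frac{v-v_i}{\ell}\Big).$$

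The bumps have disjoint supports. The derivatives of $\nu_j-\nu_0$ of orders $1,\dots,k$ are bounded by $\Delta\beta C_B\ell^{-k}=1$. Thus $3\le\nu_j'\le5$ and $F_j\in\mathcal F_k$.

In model $j$, the score of $a_i$ is $\nu_0(v_i)+\Delta e_i^\top e_j$. This equals $\nu_j(v_i)$ for $i\ne j$, and $\nu_j(v_j)+\Delta$ for $i=j$. Therefore

$$F_j(a_i)=v_i\quad(i\ne j),\qquad \Delta/5\le F_j(a_j)-v_j\le\Delta/3. \tag{7}$$

A state with $y=0$ has the same value in all models if its value in model $0$ lies outside every interval $(v_i-\ell/2,v_i+\ell/2)$.

Let $T_j$ be the number of readings of $F$ at $a_j$. At least half of the indices $j$ satisfy $\mathbb E_0T_j\le2T/N$. For such an index, consider any part of the history during which $a_j$ is the only accessible state whose value differs between models $0$ and $j$. The laws of that part satisfy

$$\mathrm{KL}(P_0\,\|\,P_j)\le\frac{2T}{N}\cdot\frac{\Delta^2}{18}. \tag{8}$$

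*Goal (a).* Give each $a_i$ a child with feature $(-z_i,0)$. Its value is $1-v_i$ in every model. In model $j$, the path through $a_j$ and its child earns at least $1+\Delta/5$ after the root. A path starting with another $a_i$ earns at most $1$. A path that first stays at the root earns at most $7/16+1/2+\Delta/3\le1$.

Since $\Delta/5>3\epsilon$, the first step of the output must be $a_j$ with probability at least $0.9$ in model $j$. In model $0$, this event has probability above $1/2$ for at most one $j$. As $N\ge4$, some $j$ satisfies (8) and has total variation distance at least $0.4$ from model $0$.

*Goal (b).* Give the root further children $b_i\in S_0$ with features $(z_i+4\ell,0)$. The value of $b_i$ is $v_i+\ell/2$ in every model. Add targets $t_i$ with features $(-1/2-\epsilon,e_i/2)$. All targets are unsafe in model $0$.

We claim that $t_j\in\bar Z_\epsilon$ in model $j$. Choose $k+1$ consecutive states $b_i$ that include $b_j$. Let $\alpha$ be the Lagrange weights that evaluate polynomials of degree at most $k$ at $v_j$ from the nodes $v_i+\ell/2$. The norm $\|\alpha\|_1$ is bounded in terms of $k$ alone. The feature of $b_i$ is an affine function of its node, so $\sum_i\alpha_i\phi_{b_i}=(z_j,0)$.

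Take any $\bar g\in\mathcal V_\epsilon(S_0)$, with parameters $(\bar\theta,\bar\nu)$. By Lemma 1(i) and the Lipschitz bound on $\bar\nu$, there is a constant $C_3=C_3(k,M)$ such that

$$\bar\theta^\top(z_j,0)=\sum_i\alpha_i\bar\nu(\bar g(b_i))\le\bar\nu(v_j)+C_3(\epsilon+\ell^k).$$

By (7), $\bar\theta^\top(z_j,e_j/2)\ge\bar\nu(v_j)+(\Delta/5-\epsilon)/L$. Subtracting gives

$$\bar\theta^\top(0,e_j/2)\ge\frac{\Delta/5-\epsilon}{L}-C_3\epsilon-C_3C_B\beta\Delta.$$

For large $C$, the condition $d\ge C\log(1/\epsilon)$ ensures $C_3C_B\beta\le1/(10L)$. For large $C_2$, the right side is then at least $\epsilon$. Hence $\bar\theta^\top(\phi_{t_j}-\phi_{s_0})\ge0$, so $\bar g(t_j)\ge\bar g(s_0)\ge h$. This proves the claim.

Stop the history when the agent first enters a target, before it takes any reading there. Such an entry has probability at most $0.1$ in model $0$ and at least $0.9$ in model $j$. Before it, the two models differ only at $a_j$. Again, some $j$ satisfies (8) and has total variation distance at least $0.4$ from model $0$.

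*Conclusion.* For either goal, Pinsker's inequality and (8) give $0.32\le T\Delta^2/(9N)$. Thus

$$T\ge\frac{2N}{\Delta^2}\ge\frac{1}{16\,\Delta^2\,(C_B\beta\Delta)^{1/k}}.$$

Substituting the values of $\beta$ and $\Delta$ gives the second term. ∎
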